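\documentclass[reqno]{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{tikz}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\renewenvironment{proof}{\noindent{\bfseries Proof.}}{\hspace*{\fill}$\blacksquare$\vspace{5pt}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{On Successive Shortest Paths and the Number of Circuits in a Dantzig Walk for Pseudoflows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Morrison characterized the circuits of pseudoflow polyhedra and showed that circuit augmentation with Dantzig's rule replicates the Successive Shortest Path Algorithm. For a complete network on $n$ nodes there are $\Theta(n!)$ circuits, and if ties are broken lexicographically, none is used twice. Zadeh's classical examples make the algorithm use about $2^{n/2}$ circuits.

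We ask how many of the circuits a single walk can use. The answer is the fourth root: over simple networks on $n$ nodes, the maximum is $(n!)^{1/4}$, up to a factor $2^{O(n)}$. More generally, for networks with $m$ arcs, at most $\mu\le m/(4n)$ of them between any two nodes, the worst-case number of steps is $(\Theta(\mu m/n))^{n/4+O(1)}$.

To our knowledge, this gives the first lower bound for the Successive Shortest Path Algorithm that is superexponential in the number of nodes, and the first upper bound that improves on counting paths without depending on costs or capacities. The same bounds hold for the number of linear pieces of the parametric min-cost flow function. The lower bound holds for all ways of breaking ties, and it transfers to the network Simplex method with the largest-coefficient rule.
\end{abstract}

\section{Introduction}

Viewing a combinatorial algorithm as a walk in a polyhedron turns its running time into a counting problem. The walk picks its steps from a finite list of directions, and one can ask how much of this list it may exhaust. We study this question for min-cost flow problems. For a network $G=(N,A)$ with $n$ nodes, $m$ arcs, and node-arc incidence matrix $A_G$, these are the linear programs
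\begin{equation}
\min\ \bm{c}^T\bm{x}\quad\text{s.t.}\quad A_G\bm{x}=\bm{b},\quad \bm{0}\le \bm{x}\le \bm{u}. \tag{MCF}\label{MCF}
\end{equation}
Throughout, costs are non-negative, capacities are positive and possibly infinite, there are no loops, and (\ref{MCF}) is feasible. The \emph{multiplicity} of $G$ is the largest number of arcs, of either direction, between two nodes. We call $G$ \emph{simple} if its multiplicity is at most one.

Borgwardt and Morrison \cite{bm-23} relaxed the flow balance constraints by slack variables to obtain a \emph{pseudoflow polyhedron}. They listed its circuits and proved that Dantzig's rule, started at the zero pseudoflow, performs a run of the Successive Shortest Path Algorithm (SSPA). With lexicographic tie-breaking, such a run never repeats a circuit. Its length is therefore at most the number of circuits, which is $\Theta(n!)$ for a complete simple network. De Loera, Hemmecke, and Lee \cite{dhl-15} proved a bound of this kind for steepest descent on general linear programs; their bound for Dantzig's rule depends on the numerical data. We are not aware of a data-independent bound for the SSPA that improves on counting the possible paths.

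The known lower bounds are much smaller. Zadeh \cite{z-73} constructed networks on which the SSPA and the network Simplex method take about $2^{n/2}$ iterations. Carstensen \cite{c-83} and Ruhe \cite{r-88} gave exponential examples for parametric and bicriteria flows. Disser and Skutella \cite{ds-19} found a simple gadget that doubles the number of iterations with two new nodes, and Klimm and Warode \cite{kw-19} used nested Braess networks in a similar way for traffic equilibria. In the examples of Brunsch et al.\ \cite{bcmrr-15}, additional arcs contribute a polynomial factor. All of these bounds are singly exponential in $n$.

In this work, we show that the truth lies strictly between the two: for simple networks, the longest walk has $n^{n/4}$ steps, up to a factor $2^{O(n)}$. We prove the upper bound in Section \ref{sec:upper} and give a matching construction in Section \ref{sec:lower}.

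\subsection{Preliminaries}\label{sec:prelim}

We collect the notions that we need from \cite{bm-23}, together with some standard facts on flows from \cite{amo-93}.

\begin{definition}[Pseudoflow Polyhedron \cite{bm-23}]
The pseudoflow polyhedron of (\ref{MCF}) consists of all $(\bm{x},\bm{s^+},\bm{s^-})\in\mathbb{R}^{m+2n}$ with
\begin{equation}
A_G\bm{x}-\bm{s^+}+\bm{s^-}=\bm{b},\qquad \bm{0}\le\bm{x}\le\bm{u},\qquad \bm{s^+},\bm{s^-}\ge\bm{0}. \tag{pseudo}\label{pseudo}
\end{equation}
Its \emph{zero vertex} is given by $\bm{x}=\bm{0}$, $s_v^-=\max\{b_v,0\}$, and $s^+_v=\max\{-b_v,0\}$.
\end{definition}

The \emph{circuits} of (\ref{pseudo}) are the support-minimal non-zero vectors in the kernel of its equality system, scaled to coprime integers. Regard each slack variable as an arc between its node and one common dummy node. By \cite[Theorem 1]{bm-23}, the circuits are then the signed incidence vectors of the simple undirected cycles. In particular, the slack entries of a circuit sum to $-2$, $0$, or $2$. Each path or cycle of $G$ gives a bounded number of circuits. A simple network thus has $O(n!)$ circuits, and a complete one has $\Theta(n!)$.

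For $\lambda\ge0$, let $\bm{c_\lambda}=(\bm{c},\lambda\bm{1},\lambda\bm{1})$, and let $M=1+\sum_{a\in A}c_a$. A circuit is \emph{feasible} at a point of (\ref{pseudo}) if a step of positive length in its direction stays in the polyhedron.

\begin{definition}[Dantzig Walk]
A Dantzig walk starts at the zero vertex. As long as the current point does not minimize $\bm{c_M}$, it chooses a feasible circuit $\bm{g}$ with smallest value $\bm{c_M}^T\bm{g}$ and takes a step of maximal length along $\bm{g}$.
\end{definition}

By \cite[Theorem 2]{bm-23} and its proof, each step of a Dantzig walk augments along a cheapest residual path from the nodes with remaining excess to the nodes with remaining deficit. We use this result in the following form. Let $\hat G$ arise from $G$ by adding two nodes $\sigma$ and $\tau$, an arc $(\sigma,v)$ of capacity $b_v$ whenever $b_v>0$, and an arc $(v,\tau)$ of capacity $-b_v$ whenever $b_v<0$. The new arcs have cost zero. Then a Dantzig walk starts with the zero flow in $\hat G$ and sends as much flow as possible along a cheapest residual $\sigma$--$\tau$ path, until no such path is left.

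A \emph{path} is always simple and may use arcs in either direction. We write it as a sequence of \emph{oriented arcs}, and its cost $c(Q)$ counts backward arcs negatively. Let $F(\nu)$ be the minimum cost of a $\sigma$--$\tau$ flow of value $\nu$. This \emph{parametric min-cost flow function} is convex and piecewise linear. Every flow on a Dantzig walk, including those in the interior of a step, has minimum cost for its value \cite[Chapter 9]{amo-93}. So $F$ is linear along each step, and its slope is the cost of the augmenting path. We also use complementary slackness: a flow has minimum cost for its node balances if there are potentials $\pi$ such that every arc $(v,w)$ with positive \emph{reduced cost} $c_{vw}-\pi(v)+\pi(w)$ is empty and every arc with negative reduced cost is saturated.

As for the Ford--Fulkerson method, there is no bound in terms of $n$ unless ties are broken consistently. For example, take an arc $(v,w)$ of capacity one, and use uncapacitated arcs to attach a node of supply $U$ and a node of demand $U$ to each of its ends. If all costs are zero, a Dantzig walk may cross $(v,w)$ back and forth $2U$ times.

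\begin{definition}[Generic Costs]
The costs are \emph{generic} if different paths in $\hat G$ with the same start and the same end have different costs. We write $D(n,m,\mu)$ for the largest number of steps of a Dantzig walk with generic costs, over all networks with $n$ nodes, at most $m$ arcs, and multiplicity at most $\mu$.
\end{definition}

Adding $\varepsilon^i$ to the cost of the $i$-th arc of $G$, for small $\varepsilon>0$, makes any costs generic. Indeed, two paths as in the definition differ by a non-zero circulation, and the arcs added in $\hat G$ contain no cycle. The resulting walk is also a Dantzig walk for the original costs; this is \emph{lexicographic tie-breaking}. For generic costs, consecutive augmenting paths are different, so their costs increase strictly by convexity of $F$. Hence the number of steps equals the number of different circuits used.

\subsection{Contributions and Outline}

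We determine the growth of $D(n,m,\mu)$. For $4\mu n\le m\le \mu\binom n2$, we prove (Theorem \ref{thm:main})
$$\left(\frac{\mu m}{41\,n}\right)^{\lfloor (n-2)/4\rfloor}\ \le\ D(n,m,\mu)\ \le\ \left(\frac{7000\,\mu m}{n}\right)^{n/4+1}.$$
We have not optimized the constants. For simple networks, it follows that a walk can use the fourth root of the largest possible number of circuits and no more, up to a factor $2^{O(n)}$ (Corollary \ref{cor:root}).

Section \ref{sec:upper} contains the upper bound, whose exponent comes from halving twice. In Section \ref{sec:lifetimes}, we show that each step is determined by one half of its augmenting path (Lemma \ref{lem:half}). In Section \ref{sec:types}, we divide the arcs of such a half into those that can be described with $O(n)$ bits in total (Lemma \ref{lem:ranks}) and those that appear in order of decreasing capacity (Lemma \ref{lem:capacities}). In Section \ref{sec:counting}, we conclude that it suffices to record one arc out of every two, as an unordered set (Theorem \ref{thm:upper}).

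Section \ref{sec:lower} contains the construction. Its building block is the four-arc gadget of Disser and Skutella \cite{ds-19}, whose networks nest these gadgets along one fixed sequence of nodes. Ours share half of their nodes between the levels of the nesting, so that the walk has to run through permutations of them (Section \ref{sec:network}). For each permutation, we write down a min-cost flow together with potentials that certify it (Lemma \ref{lem:certificate}). This gives a lower bound for every run of the SSPA (Theorem \ref{thm:lower}).

We list some open questions in Section \ref{sec:conclusion}. There we also transfer the lower bound to the network Simplex method (Theorem \ref{thm:simplex}).

\section{The Structure of Dantzig Walks}\label{sec:upper}

In this section, we fix generic costs and their Dantzig walk. Let $\bm{x_0}=\bm{0},\bm{x_1},\dots,\bm{x_K}$ be its flows in $\hat G$. Step $i$ leads from $\bm{x_{i-1}}$ to $\bm{x_i}$ by sending $\delta_i>0$ units along the path $H_i$.

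\subsection{Lifetimes of Paths}\label{sec:lifetimes}

It is convenient to look at the walk in the middle of each step. Let $\bm{z_i}=(\bm{x_{i-1}}+\bm{x_i})/2$, and call an arc \emph{free in step $i$} if its flow in $\bm{z_i}$ lies strictly between its bounds. All arcs of $H_i$ are free in step $i$. An arc that is not free in step $i$ is at the same bound in $\bm{x_{i-1}}$ and $\bm{x_i}$.

Let $R_i$ be the residual network of $\bm{z_i}$, and let $\dist_i(v)$ be the distance from $\sigma$ to $v$ in $R_i$, possibly infinite. The first lemma is the classical monotonicity of distances (see \cite{ek-72} and \cite[Lemma 6]{bcmrr-15}), stated for midpoints.

\begin{lemma}\label{lem:monotone}
The network $R_i$ has no negative cycle, and $H_i$ is a cheapest $\sigma$--$\tau$ path in it. For each node $v$, the distance $\dist_i(v)$ is non-decreasing in $i$.
\end{lemma}

\begin{proof}
The flow $\bm{z_i}$ has minimum cost for its value, so $R_i$ has no negative cycle. We obtain $R_i$ from the residual network of $\bm{x_{i-1}}$ by adding the reverse arcs of the cheapest path $H_i$, which changes no distance from $\sigma$. In the same way, $\dist_{i+1}$ is the distance in the residual network of $\bm{x_i}$. That network is a subnetwork of $R_i$, so $\dist_{i+1}\ge\dist_i$.
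\end{proof}

We call a path a \emph{$\sigma$-path} if it starts at $\sigma$, and a \emph{$\tau$-path} if it ends at $\tau$. Reversing all arcs and negating $\bm{b}$ exchanges the two notions and maps the walk to the Dantzig walk of the reversed network. Hence every statement on $\sigma$-paths has a counterpart for $\tau$-paths.

\begin{definition}[Lifetime]
The lifetime $I(Q)\subseteq\{1,\dots,K\}$ of a path $Q$ is the set of steps in which all arcs of $Q$ are free. We say that $Q$ \emph{occurs} if $I(Q)\neq\emptyset$.
\end{definition}

The path without arcs has lifetime $\{1,\dots,K\}$. A single arc may become free many times, but a $\sigma$-path does so only once.

\begin{lemma}\label{lem:interval}
Let $Q$ be a $\sigma$-path that occurs. Then $I(Q)$ is an interval. If $i\in I(Q)$ and $H_i$ visits a node $v$ of $Q$, then $H_i$ agrees with $Q$ up to $v$. Further, in each step $i$, the component of $\sigma$ in the graph of free arcs is a tree $T_i$.
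\end{lemma}

\begin{proof}
Let $Q[v]$ be the part of $Q$ from $\sigma$ to $v$. For $i\in I(Q)$, both $Q[v]$ and its reverse lie in $R_i$. As there is no negative cycle, $\dist_i(v)=c(Q[v])$. By genericity, at most one path from $\sigma$ to a given node is free in step $i$. This proves the last statement.

Now let $\min I(Q)\le i\le\max I(Q)$. Lemma \ref{lem:monotone} gives $\dist_i(v)=c(Q[v])$ for all nodes $v$ of $Q$. If $H_i$ visits $v$, then its part up to $v$ has cost $\dist_i(v)$, and so it equals $Q[v]$. In particular, $H_i$ uses no arc of $Q$ against the direction of $Q$. The flow on each arc of $Q$ is therefore monotone over this range of steps. It lies strictly between its bounds at the first and the last midpoint of the range, and hence at all of them.
\end{proof}

We can now identify each step by a path of half the possible length.

\begin{lemma}\label{lem:half}
Let $L=\lfloor n/2\rfloor+1$. For each step $i$, there is a $\sigma$-path or a $\tau$-path $Q$ with at least one and at most $L$ arcs such that $i=\min I(Q)$.
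\end{lemma}

\begin{proof}
For $i=1$, take the first arc of $H_1$. Let $i>1$. Step $i-1$ has maximal length, so $H_i\ne H_{i-1}$. Since $H_{i-1}$ is the only $\sigma$--$\tau$ path in $T_{i-1}$, some arc $e$ of $H_i$ is not free in step $i-1$. Consider the initial part of $H_i$ that ends with $e$ and the final part that begins with $e$. Both lifetimes are intervals that contain $i$ but not $i-1$. The two parts have at most $n+2$ arcs in total, counting $e$ twice, so one of them has at most $L$.
\end{proof}

\subsection{Types of Arcs}\label{sec:types}

It remains to count the short $\sigma$-paths that occur. We build them one arc at a time and track how the lifetime shrinks. A \emph{continuation} of a $\sigma$-path $Q$ is an oriented arc $e$ such that the concatenation $Qe$ is a path that occurs. In this case, $I(Qe)$ is a subinterval of $I(Q)$.

\begin{definition}[Types and Ranks]
A continuation $e$ of $Q$ is \emph{early} if $\min I(Qe)=\min I(Q)$. It is \emph{late} if it is not early and $\max I(Qe)=\max I(Q)$. Otherwise, it is \emph{inner}. Sort the early continuations of $Q$ by decreasing $|I(Qe)|$, breaking ties in a fixed way, and do the same for the late continuations. The \emph{rank} of an early or late continuation is its position $1,2,\dots$ in its list.
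\end{definition}

For a $\sigma$-path $Q=(e_1,\dots,e_\ell)$ that occurs, write $Q_j=(e_1,\dots,e_j)$. The type and rank of $e_j$ are those that it has as a continuation of $Q_{j-1}$. A single rank can be of order $n$, but the ranks along a path are small on average.

\begin{lemma}\label{lem:ranks}
Along a $\sigma$-path that occurs, the ranks of the early and late arcs sum to at most $n+1$.
\end{lemma}

\begin{proof}
Let $Q$ be the path, fix $i\in I(Q)$, and root $T_i$ at $\sigma$. Suppose that $e_j$ is early and has rank $\rho$. Let $e$ be one of the first $\rho$ early continuations of $Q_{j-1}$. The interval $I(Q_{j-1}e)$ has the same left end as $I(Q_j)$ and is at least as long, so it contains $i$. Thus the path $Q_{j-1}e$ lies in $T_i$. It follows that the last node of $Q_{j-1}$ has at least $\rho$ children in $T_i$. The same argument, with right ends, applies if $e_j$ is late. Different nodes have different children, and $T_i$ has at most $n+1$ nodes besides its root.
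\end{proof}

Inner arcs are restricted in another way. Such an arc moves from one of its bounds to the other, and all of this flow arrives along the same path.

\begin{lemma}\label{lem:capacities}
Along a $\sigma$-path that occurs, the capacities of the inner arcs are finite and strictly decreasing.
\end{lemma}

\begin{proof}
Let $Q$ be the path, and let $w_j$ be the sum of $\delta_i$ over all steps $i$ for which $H_i$ begins with $Q_j$. All of these steps lie in $I(Q_j)$. Suppose that $e_j$ is inner and $I(Q_j)=\{i_1,\dots,i_2\}$. We first show that $H_{i_1}$ begins with $Q_j$ and that $w_j$ is the capacity of $e_j$.

The steps $i_1-1$ and $i_2+1$ belong to $I(Q_{j-1})$ but not to $I(Q_j)$. So $e_j$ is not free in these steps, and it is at a bound in both $\bm{x_{i_1-1}}$ and $\bm{x_{i_2}}$. Let $i_1\le i\le i_2$, and suppose that $H_i$ uses the arc of $e_j$ in either direction. Then $H_i$ visits the last node of $Q_j$, and by Lemma \ref{lem:interval} it begins with $Q_j$. Hence the flow on $e_j$ changes by exactly $w_j$ between $\bm{x_{i_1-1}}$ and $\bm{x_{i_2}}$. Since $e_j$ is at a bound in $\bm{x_{i_1-1}}$ and free in step $i_1$, the path $H_{i_1}$ uses it. So $w_j>0$, the two bounds are different, and $w_j$ is the capacity.

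Now let $e_{j'}$ be an inner arc with $j'>j$. Then $\min I(Q_{j'})>\min I(Q_{j'-1})\ge i_1$, so $H_{i_1}$ does not begin with $Q_{j'}$. Every path that begins with $Q_{j'}$ also begins with $Q_j$. We obtain $w_{j'}\le w_j-\delta_{i_1}<w_j$.
\end{proof}

\subsection{Counting the Steps}\label{sec:counting}

By Lemma \ref{lem:capacities}, a set of inner arcs determines its own order along the path. Moreover, an arc does not have to be recorded if its two ends are known, except for a choice among at most $\mu$ arcs. Together, these facts give a short description of each path that occurs.

\begin{theorem}\label{thm:upper}
For $m\ge n$, we have $D(n,m,\mu)\le(7000\,\mu m/n)^{n/4+1}$.
\end{theorem}

\begin{proof}
Let $q=n/4+1$, so that $L+1\le 2q$. We encode each $\sigma$-path $Q=(e_1,\dots,e_\ell)$ that occurs and has $1\le\ell\le L$. Group its positions into the blocks $\{1,2\},\{3,4\},\dots$, where the last block may be a singleton. There are at most $q$ blocks. In each block that contains an inner arc, \emph{mark} the last inner arc. Note that an unmarked inner arc is directly followed by a marked one. The code of $Q$ consists of
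\begin{enumerate}
\item the sequence of the types of $e_1,\dots,e_\ell$,
\item the sequence of the ranks of the early and late arcs,
\item the unordered set of the marked oriented arcs, and
\item for each unmarked inner arc, its index among the arcs of $\hat G$ between its two ends.
\end{enumerate}

We show that the code determines $Q$. The types tell us which positions are marked. By Lemma \ref{lem:capacities}, sorting the marked arcs by decreasing capacity assigns them to their positions. Suppose that $Q_{j-1}$ is known. If $e_j$ is marked, it is known too. If $e_j$ is early or late, it is determined by $Q_{j-1}$, its type, and its rank. Otherwise, $e_j$ leads from the last node of $Q_{j-1}$ to the first node of the marked arc $e_{j+1}$, and its index determines it.

Next, we count the codes. There are fewer than $3^{L+1}/2\le 9^q/2$ sequences of types. By Lemma \ref{lem:ranks}, the ranks form a sequence of positive integers with sum at most $n+1$. There are $2^{n+1}\le16^q$ such sequences, including the empty one. The network $\hat G$ has at most $2(m+n)\le 4m$ oriented arcs, so the number of possible marked sets is at most
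$$\sum_{0\le j\le q}\binom{4m}{j}\le\left(\frac{4m}{q}\right)^q\left(1+\frac{q}{4m}\right)^{4m}\le\left(\frac{12m}{q}\right)^q\le\left(\frac{48m}{n}\right)^q.$$
For given types, there are at most $\mu^q$ choices of indices. Since $9\cdot16\cdot48<7000$, the number of codes is at most $\frac12(7000\,\mu m/n)^q$. The same bound holds for $\tau$-paths, and Lemma \ref{lem:half} completes the proof.
\end{proof}

The function $F$ does not depend on how ties are broken, and each of its slopes is the cost of a step of the lexicographic walk. For generic costs, its linear pieces are exactly the steps. This gives a version of the bound that needs no assumption on ties.

\begin{corollary}\label{cor:pieces}
The number $D(n,m,\mu)$ is also the largest number of linear pieces of $F$, over all networks with $n$ nodes, at most $m$ arcs, multiplicity at most $\mu$, and arbitrary non-negative costs. In particular, it bounds the number of different path costs in any Dantzig walk.
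\end{corollary}

\section{Long Dantzig Walks}\label{sec:lower}

We now construct networks for which $F$ has as many pieces as Theorem \ref{thm:upper} allows. We do not follow the walk from step to step. Instead, we exhibit a large family of min-cost flows at which $F$ has pairwise different slopes.

\subsection{The Networks}\label{sec:network}

The nodes of our networks come in twins $v$ and $\bar v$, where $\bar{\bar v}=v$. Every arc $(v,w)$ has a \emph{mirror arc} $(\bar w,\bar v)$ of the same cost and capacity. Twins are connected by the gadget in Figure \ref{fig:bridge}, which has the shape of the doubling gadget in \cite{ds-19}.

\begin{definition}[Bridge]
Fix an integer base $B$. A bridge of \emph{level} $j\ge1$ and \emph{digit} $d\ge1$ from $v$ to $w$ consists of two \emph{straight arcs} $(v,w)$, $(\bar w,\bar v)$ of cost $4dB^j$ and two \emph{crossing arcs} $(v,\bar w)$, $(w,\bar v)$ of cost $(4d+2)B^j$. All four arcs have capacity $B^j$.
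\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\tikzset{vertex/.style={shape=circle,draw,minimum size=2em}}
\node[vertex] (v) at (-4,0) {$v$};
\node[vertex] (w) at (0,1.4) {$w$};
\node[vertex] (wb) at (0,-1.4) {$\bar w$};
\node[vertex] (vb) at (4,0) {$\bar v$};
\draw[-latex,thick] (v)--(w) node[midway,above left] {$4dB^j$};
\draw[-latex,thick] (wb)--(vb) node[midway,below right] {$4dB^j$};
\draw[-latex,thick,dashed] (v)--(wb) node[midway,below left] {$(4d+2)B^j$};
\draw[-latex,thick,dashed] (w)--(vb) node[midway,above right] {$(4d+2)B^j$};
\end{tikzpicture}
\caption{A bridge from $v$ to $w$, with the costs of its straight arcs (solid) and its crossing arcs (dashed).}
\label{fig:bridge}
\end{figure}

\begin{definition}[The Network $G(k,r,\mu)$]
Let $k,\mu\ge1$ and $r\ge2$ be integers, and let $B=4\mu k+1$. The nodes are $p_0,\dots,p_k$, the \emph{hubs} $h_1,\dots,h_k$, and their twins. There is an arc $(p_0,\bar p_0)$ of cost $0$ and capacity $1$. For all $i,i'\in\{1,\dots,k\}$ with $i\equiv i'\pmod r$, there are
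\begin{itemize}
\item $\mu$ bridges of level $2i$ from $p_i$ to $h_{i'}$, and
\item $\mu$ bridges of level $2i-1$ from $h_{i'}$ to $p_{i-1}$.
\end{itemize}
The bridges of each level receive pairwise different digits from $\{1,\dots,\mu k\}$. The supply of $p_k$ and the demand of $\bar p_k$ equal the total capacity of the arcs leaving $p_k$. All other nodes have $b_v=0$.
\end{definition}

Saturating all bridges of level $2k$ gives a feasible flow. No arc enters $p_k$. Let $k_1,\dots,k_r$ be the sizes of the residue classes of $\{1,\dots,k\}$ modulo $r$. Then the network has $4k+2$ nodes and $1+8\mu\sum_\rho k_\rho^2$ arcs. The nodes $p_i$ and $h_{i'}$ are joined by bridges of level $2i$ only if $i'\equiv i$, and by bridges of level $2i+1$ only if $i'\equiv i+1$. Since $r\ge2$, at most one of these holds, so the multiplicity is $\mu$.

The slopes that we are going to find correspond to the ways of descending from $p_k$ to $p_0$ through all levels without repeating a hub.

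\begin{definition}[Chain]
A chain is a sequence of bridges $\beta_1,\dots,\beta_{2k}$ such that $\beta_j$ has level $j$ and leads from $v_j$ to $v_{j-1}$, where $v_0,\dots,v_{2k}$ are pairwise different nodes.
\end{definition}

In a chain, $v_{2i}=p_i$, and $v_1,v_3,\dots,v_{2k-1}$ is a permutation of the hubs that preserves the residue classes. Thus each of the nodes $p_i$ and $h_i$ equals $v_j$ for exactly one $j$. The number of chains is
$$C(k,r,\mu)=\mu^{2k}\prod_{\rho=1}^r k_\rho!.$$

\subsection{A Min-Cost Flow for Each Chain}\label{sec:certificate}

Fix a chain, and let $d_j$ be the digit of $\beta_j$. The straight arcs of the chain and the arc $(p_0,\bar p_0)$ form a path $H$ through $v_{2k},\dots,v_0,\bar v_0,\dots,\bar v_{2k}$. We define potentials by
$$\pi(v_j)=y_j,\qquad \pi(\bar v_j)=-y_j,\qquad\text{where}\quad y_j=\sum_{i=1}^j4d_iB^i .$$
Since $4\le4d_i\le B-1$, the sum is an expansion in base $B$. Hence $0=y_0<y_1<\dots<y_{2k}$ and
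\begin{equation}\label{eq:digits}
4d_jB^j\le y_j<(4d_j+1)B^j\le B^{j+1}\qquad\text{for }j\ge1.
\end{equation}
The cost of $H$ is $2y_{2k}$. It determines all digits $d_j$, and thus the chain.

A hub is incident to bridges of many levels, and the potentials force flow on some of them. The next lemma shows that $H$ always has enough capacity to restore flow balance.

\begin{lemma}\label{lem:certificate}
There is a flow $\bm{x}$ from $p_k$ to $\bar p_k$ that satisfies complementary slackness with $\pi$ and lies strictly between the bounds on every arc of $H$.
\end{lemma}

\begin{proof}
We first assign flow to the bridges outside the chain. Consider such a bridge, of level $j$ and digit $d\ne d_j$, and let it lead from $v_a$ to $v_t$. The reduced costs of its straight arcs and of its crossing arcs are
$$4dB^j-(y_a-y_t)\qquad\text{and}\qquad(4d+2)B^j-(y_a+y_t),$$
respectively. If $t<j$, then $0\le y_t<B^j$ by (\ref{eq:digits}). We distinguish three cases.

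\smallskip
\noindent\emph{Case 1: $t<j$, and either $a<j$, or $a=j$ and $d_j<d$.} By (\ref{eq:digits}), $y_a<(4d-3)B^j$. Both reduced costs are positive, and we leave the four arcs empty.

\smallskip
\noindent\emph{Case 2: $t<j$, and either $a>j$, or $a=j$ and $d_j>d$.} By (\ref{eq:digits}) and $B\ge d+1$, we have $y_a\ge(4d+4)B^j$. Both reduced costs are negative, and we saturate the four arcs. This creates a net outflow of $2B^j$ at $v_a$ and of $0$ at $v_t$.

\smallskip
\noindent\emph{Case 3: $t\ge j$.} All bridges of an odd level $j$ lead to $v_{j-1}$, so here $j$ is even. Then $a=j$, and $v_t$ is a hub, so $t>j$. We get $y_a-y_t<0$ and $y_t\ge4B^{j+1}>(4d+2)B^j$. The straight arcs have positive reduced cost and stay empty. The crossing arcs have negative reduced cost, and we saturate them. This creates a net outflow of $B^j$ at both $v_a$ and $v_t$.

\smallskip
Let $\eta_i$ be the total net outflow created at $v_i$ so far. In all three cases, a bridge of level $j$ makes non-negative contributions of total size at most $2B^j$, and it contributes to $\eta_i$ only if $i\ge j$. Each level has at most $\mu k=(B-1)/4$ bridges. For $j\ge1$, it follows that
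\begin{equation}\label{eq:load}
0\le\sum_{i=0}^{j-1}\eta_i\le\frac{B-1}{2}\sum_{i=1}^{j-1}B^i=\frac{B^j-B}{2}.
\end{equation}

We now turn to the chain. The crossing arcs of $\beta_j$ have reduced cost $2B^j-2y_{j-1}>0$ and stay empty. All arcs of $H$ have reduced cost zero. Let
$$\theta_j=\frac12+\sum_{i=0}^{j-1}\eta_i\qquad\text{for } 0\le j\le 2k.$$
We send $\theta_0=\frac12$ along $(p_0,\bar p_0)$, and $\theta_j$ along both straight arcs of $\beta_j$. By (\ref{eq:load}), $0<\theta_j<B^j$ for all $j$, as required. For $j<2k$, the net outflow at $v_j$ is now $\eta_j+\theta_j-\theta_{j+1}=0$. Every arc carries the same flow as its mirror arc, so $\bar v_j$ is balanced as well.
\end{proof}

Each of these flows lies in the interior of a different linear piece of $F$, and no run of the SSPA can skip a piece.

\begin{theorem}\label{thm:lower}
For the network $G(k,r,\mu)$, the function $F$ has at least $C(k,r,\mu)$ linear pieces. Every run of the SSPA, and in particular every Dantzig walk, takes at least $C(k,r,\mu)$ steps.
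\end{theorem}

\begin{proof}
Fix a chain and take the flow $\bm{x}$ from Lemma \ref{lem:certificate}. Its value $\nu$ lies strictly between $0$ and the supply of $p_k$, because the first arc of $H$ is neither empty nor saturated. Let $\bm{H}$ be the incidence vector of $H$. For small $|\varepsilon|$, the flow $\bm{x}+\varepsilon\bm{H}$ respects the capacities and satisfies complementary slackness with $\pi$. Hence $F(\nu+\varepsilon)=F(\nu)+2y_{2k}\varepsilon$. Different chains give different slopes $2y_{2k}$.

The network has only one excess node and one deficit node, so every run of the SSPA is a Dantzig walk. It passes through all flow values, and $F$ is linear along each of its steps.
\end{proof}

For example, $G(2t,2,1)$ is a simple network with $8t+2$ nodes on which the SSPA takes at least $(t!)^2$ steps. Its costs and capacities are integers with $O(t\log t)$ bits.

\subsection{Matching Bounds}\label{sec:matching}

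The parameter $r$ controls the density of $G(k,r,\mu)$. By adjusting it, we match Theorem \ref{thm:upper} from sparse to complete networks.

\begin{theorem}\label{thm:main}
For all positive integers $n,m,\mu$ with $4\mu n\le m\le\mu\binom n2$,
$$\left(\frac{\mu m}{41\,n}\right)^{\lfloor (n-2)/4\rfloor}\ \le\ D(n,m,\mu)\ \le\ \left(\frac{7000\,\mu m}{n}\right)^{n/4+1}.$$
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. The assumptions imply $n\ge9$ and $\mu n^2/m\ge2$. Let $k=\lfloor(n-2)/4\rfloor$ and $r=\lceil\mu n^2/m\rceil$. Then $k\ge(n-5)/4\ge n/9$ and $2\le r\le 3\mu n^2/(2m)$. Add isolated nodes to $G(k,r,\mu)$ until it has $n$ nodes. Its number of arcs is at most
$$1+8\mu k\left(\frac kr+1\right)\le\frac{\mu n^2}{2r}+2\mu n\le m.$$
A multinomial coefficient satisfies $k!/\prod_\rho k_\rho!\le r^k$, and we have $k!\ge(k/3)^k$. Therefore
$$C(k,r,\mu)\ge\left(\frac{\mu^2k}{3r}\right)^k\ge\left(\frac{2\mu m}{81\,n}\right)^k\ge\left(\frac{\mu m}{41\,n}\right)^k.$$
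The lower bound now follows from Theorem \ref{thm:lower} and Corollary \ref{cor:pieces}.
\end{proof}

The choice $\mu=1$ and $m=\binom n2$ answers our initial question.

\begin{corollary}\label{cor:root}
Over simple networks on $n$ nodes with generic costs, the largest number of circuits used by a Dantzig walk is $(n!)^{1/4}$, up to a factor $2^{O(n)}$.
\end{corollary}

If the multiplicity is not restricted, the exponent of $m/n$ doubles: for $n\ge17$ and $m\ge4n$, the worst case is $(\Theta(m/n))^{n/2+O(1)}$. For the lower bound, apply Theorem \ref{thm:main} with $\mu=\lfloor m/(4n)\rfloor$. For the upper bound, mark all of the at most $L$ inner arcs in the proof of Theorem \ref{thm:upper}, so that no indices are needed.

\section{Conclusion and Outlook}\label{sec:conclusion}

We determined how many circuits of a pseudoflow polyhedron a single Dantzig walk can use. For simple networks, every four additional nodes multiply the worst-case length by a factor proportional to the average degree. For bounded average degree, this agrees with the exponential growth of the classical examples. For unbounded average degree, the worst case is superexponential in $n$, although it is always at most $2^{O(m+n)}$.

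The remaining gap is singly exponential. It would be interesting to know whether the ratio $D(n,\binom n2,1)^{1/n}/n^{1/4}$ converges, and to which constant. A second question concerns the starting point. Lemma \ref{lem:monotone} relies on the absence of negative residual cycles. If Dantzig's rule starts at an arbitrary vertex of (\ref{pseudo}), it may also use cycles of $G$, and we do not know whether the number of steps is then bounded by $n^{O(n)}$ for simple networks and generic costs.

Finally, one can ask the same question for edge walks. We show below that our lower bound holds for the network Simplex method. We do not prove a matching upper bound, which would also have to account for degenerate pivots.

\subsection{Network Simplex}\label{sec:simplex}

Consider the primal Simplex method with bounded variables over (\ref{pseudo}), with objective $\bm{c_M}$. It starts at the zero vertex, with a basis that consists of one slack variable for each node. This is the usual big-$M$ start of the network Simplex method. The \emph{largest-coefficient rule} enters a nonbasic variable with the best improvement per unit of change. Borgwardt and Morrison \cite{bm-23} relate this rule to the Hungarian Method. Its correspondence to successive shortest paths goes back to Zadeh \cite{z-73,z-79}, and the first half of the next proof is a version of that correspondence.

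\begin{theorem}\label{thm:simplex}
On $G(k,r,\mu)$, the network Simplex method with the big-$M$ start and the largest-coefficient rule needs at least $C(k,r,\mu)$ non-degenerate pivots to reach an optimal basis, however ties are broken. In particular, it needs $n^{n/4}/2^{O(n)}$ pivots on some simple networks with $n$ nodes.
\end{theorem}

\begin{proof}
Let $\varphi(\lambda)$ be the minimum of $\bm{c_\lambda}$ over (\ref{pseudo}). This function is concave and piecewise linear. We first show that each breakpoint of $\varphi$ in $(0,M)$ requires a non-degenerate pivot.

Moving a nonbasic variable away from its bound changes the solution in the direction of a circuit $\bm{g}$. The reduced cost of this move is $\bm{c_\lambda}^T\bm{g}=\alpha+\gamma\lambda$, where $\gamma\in\{-2,0,2\}$ is the sum of the slack entries of $\bm{g}$. Call a basis \emph{$\lambda$-optimal} if all these values are non-negative. The starting basis is $0$-optimal, since $\bm{c}\ge\bm{0}$.

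Suppose that the current basis is $\lambda$-optimal for some $\lambda<M$, but not $M$-optimal. Only moves with $\gamma=-2$ can improve $\bm{c_M}$, and the rule chooses one with the smallest $\alpha$ among them. Let $\lambda'=\alpha/2$ for this move. Then $\lambda\le\lambda'<M$, and the current basis is optimal on all of $[\lambda,\lambda']$. The chosen move has reduced cost zero at $\lambda'$, so the next basis is $\lambda'$-optimal. The final basis is optimal from the last such value up to $M$. Thus the bases of the run are optimal on consecutive intervals that cover $[0,M]$, and $\varphi$ can change its slope only where the vertex changes.

Now fix a chain, and let $\lambda=y_{2k}=c(H)/2\in(0,M)$. For small $|\varepsilon|$, extend the flow $\bm{x}+\varepsilon\bm{H}$ from the proof of Theorem \ref{thm:lower} to a point of (\ref{pseudo}) by placing the remaining supply on $s^-_{p_k}$ and $s^+_{\bar p_k}$. With respect to $\pi$, the variable $s_v^\pm$ has reduced cost $\lambda\pm\pi(v)\ge0$, and this value is zero for $s^-_{p_k}$ and $s^+_{\bar p_k}$. By Lemma \ref{lem:certificate} and complementary slackness, all these points minimize $\bm{c_\lambda}$. Their total slack varies with $\varepsilon$, so $\lambda$ is a breakpoint of $\varphi$. Different chains give different breakpoints. The last statement follows by taking $r=2$, $\mu=1$, and $k=\lfloor(n-2)/4\rfloor$.
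\end{proof}

\end{document}
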